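\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Dichotomy for SOS Branch and Bound on Polynomial Optimization Problems Built from a Fixed Family of Costs and Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which families of Global Polynomial Optimization (GPO) problems can be solved efficiently by combining Sum-of-Squares (SOS) relaxations with branch and bound. A family consists of finitely many cost polynomials and constraint polynomials. These may be applied to any number $n$ of blocks of variables, each ranging over a fixed compact basic semialgebraic set, with arbitrary nonnegative weights, right-hand sides and variable bounds. We prove that every family satisfies exactly one of two alternatives. In the first, a moment relaxation involving boundedly many blocks at a time is exact. Bisection then finds an $\epsilon$-feasible, $\epsilon$-optimal point by solving $O(n\log(1/\epsilon))$ semidefinite programs of size polynomial in $n/\epsilon$. In the second, the family encodes linear equations modulo a prime. At some fixed accuracy, a branch and bound tree with $N$ leaves and relaxations of order $k$ then needs $k+\log N=\Omega(n)$ in the worst case. For rational families which include linear costs, the two alternatives are polynomial-time approximability and NP-hardness of approximation. This extends theorems of Barto and Kozik and of Thapper and \v{Z}ivn\'y from finite domains to continuous variables with hard constraints.
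\end{abstract}

\section{Introduction}
A \textit{Global Polynomial Optimization} (GPO) problem has the form
\begin{equation}\label{eq:gpo}
f^*:=\min_x\ f(x)\quad\text{subject to}\quad g_j(x)\ge c_j,\quad j=1,\dots,s,
\end{equation}
where $f$ and the $g_j$ are polynomials. Large problems of this kind are often assembled from a few types of term, each involving a few variables and repeated over a network.

The SOS and Moment hierarchies~\cite{Las,Par} give lower bounds on $f^*$. Mohammadi and Peet~\cite{MP} proposed to extract a point from these bounds by repeatedly bisecting a hyper-rectangle. Their algorithm needs $O(n\log(n/\epsilon))$ bisections in $n$ variables, and so it is efficient whenever relaxations of polynomial size are accurate on every hyper-rectangle. They leave the required order unbounded. Since GPO is NP-hard, this cannot be expected for all problems. We therefore ask for which types of cost and constraint it does happen, and whether more branching helps for the other types.

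Convergence rates such as those in~\cite{Opt} concern a fixed feasible set, and the subdivision certificates of~\cite{ADHS} trade degree for the number of regions. Guarantees which are polynomial in the number of variables are known when the network is tree-like~\cite{BM,KMR}. Here the network is arbitrary.

When the variables take finitely many values, the question has a complete answer. Barto and Kozik~\cite{BK} proved that local consistency decides a family of constraints unless the family simulates linear equations over a finite group. Thapper and \v{Z}ivn\'y classified families of costs~\cite{TZ0}. For costs and constraints together, they showed that either a fixed level of the Sherali--Adams hierarchy is exact or SOS needs linear order~\cite{TZ1,TZ2}. They also obtained NP-hardness in the second case when an injective unary cost is available. These are the closest earlier results, and their proofs use finiteness throughout. Over general infinite domains there is no complexity dichotomy unless $\mathrm{P}=\mathrm{NP}$~\cite{BG}. Results exist for special classes, such as expansions of linear programming~\cite{BJO} and order-invariant problems~\cite{BBS}.

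In this paper we prove the corresponding dichotomy for arbitrary polynomials on a compact basic semialgebraic domain (Theorem~\ref{thm:main}). We make no assumption on convexity, constraint qualification or the set of minimizers. We do require that right-hand sides and variable bounds be part of the input, and the returned point satisfies the constraints only to within $\epsilon$. The result does not follow by discretization, since restricting convex constraints to a grid can already make them NP-hard.

In Sec.~\ref{sec:encode} we define what it means for a family to encode equations. In Sec.~\ref{sec:exact} we show that for every other family a local moment relaxation is exact. To do so, we turn a solution of the relaxation into a larger GPO problem with a finite symmetry group, and study a minimal symmetric set of its minimizers. If rounding fails, this set has a finite continuous quotient, and a theorem of Szendrei~\cite{Sze} applies to the quotient. The use of symmetry to round linear programs comes from~\cite{KOTYZ}. The idea of breaking ties between the probabilities of events appears, for finite domains, in~\cite{Bra}. In Sec.~\ref{sec:alg} we give the algorithm, and in Sec.~\ref{sec:main} we prove the lower bound and the main theorem. Sec.~\ref{sec:ex} contains examples.

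\section{Notation}
We write $C(a,b):=\{x: a\le x\le b\}$. The function $\iota_R$ is $0$ on $R$ and $+\infty$ elsewhere, and $\min\emptyset=+\infty$. We abbreviate lower semicontinuous to lsc. The letter $C$ alone denotes a positive constant which depends only on the fixed family and domain, and which may change from line to line.

\section{Problem Statement}
Fix integers $d,r\ge1$ and a nonempty set $X=\{x\in\R^d: h_i(x)\ge0\}$, where the finite list of polynomials $h_i$ includes $1-x_1^2,\dots,1-x_d^2$. A \emph{family} is a pair $\Gamma=(\cF,\cG)$ of finite, possibly empty, sets of polynomials on $(\R^d)^r$. A \emph{$\Gamma$-problem} has blocks $x_1,\dots,x_n\in\R^d$ and the form
\begin{align}
f^*:=\min\quad & f(x)=\sum_{j\in J_0}\omega_j f_j(x_{[j]})\label{eq:problem}\\
\text{subject to}\quad & g_j(x_{[j]})\ge c_j\quad (j\in J_1),\qquad x\in X^n\cap C(a,b).\nonumber
\end{align}
Here $f_j\in\cF$, $g_j\in\cG$, and $x_{[j]}=(x_{v_{j1}},\dots,x_{v_{jr}})$ is any list of $r$ blocks. The weights satisfy $\omega_j\ge0$ and $\sum\omega_j\le1$, the $c_j$ are arbitrary, and $-\mathbf1\le a\le b\le\mathbf1$. Equalities are obtained by placing both $g$ and $-g$ in $\cG$, and integer variables by the choice of $X$.

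The \emph{$\delta$-relaxation} of~\eqref{eq:problem} lowers every $c_j$ by $\delta$ and moves every bound outward by $\delta$, stopping at $\pm1$. It is again a $\Gamma$-problem, and we denote its value by $f^*_\delta$. By compactness, $f_\delta^*\uparrow f^*$ as $\delta\downarrow0$.

\noindent\textbf{Goal} Given a feasible problem, we seek an \emph{$\epsilon$-solution}. This is a point $x$ for which the $\epsilon$-relaxation has a feasible point $y$ with
\[
f(y)\le f^*+\epsilon\qquad\text{and}\qquad\|x-y\|_\infty\le\epsilon .
\]

\section{Background on Relaxations, Finite Algebras and Linear Equations}

\subsection{SOS Certificates and the Local Moment Relaxation}
The \emph{constraint polynomials} of~\eqref{eq:problem} are the $g_j(x_{[j]})-c_j$, the $h_i(x_v)$ and, as in~\cite{MP}, the polynomials $(b_i-x_i)(x_i-a_i)$, one for each scalar coordinate. A \emph{certificate of width $\kappa\ge1$} for $\lambda$ is an identity
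\[
f-\lambda=\sum_i q_i^2\,G_i,
\]
where each monomial of $q_i$ involves at most $\kappa$ blocks and $G_i$ is a product of at most $\kappa$ constraint polynomials. A certificate of infeasibility has $-1$ on the left. Degrees are unrestricted. In particular, the usual SOS relaxations of order $k$ produce certificates of width at most $k$.

For a set $J$ of blocks, let $M_J^{(k)}$ be the degree-$k$ bounded quadratic module, in the variables of $J$, generated by the constraint polynomials which involve only $J$. Our subroutine is
\[
B_k:=\sup\Big\{\lambda:\ f-\lambda\in\sum_{|J|\le r+1}M_J^{(k)}\Big\}.
\]
This is a semidefinite program (SDP) of size polynomial in $n$, $k$ and the number of constraints. Its certificates have width $r+1$, and $B_k\le f^*$.

A \emph{local solution} consists of probability measures $\nu_J$ on $X^J$, for $|J|\le r+1$, with consistent marginals, such that $\nu_J$ is supported on points satisfying all constraints which involve only $J$. Its cost is $\sum_j\omega_j\int f_j\,d\nu$. We say that the local moment relaxation is \emph{exact for $\Gamma$} if, in every $\Gamma$-problem, every local solution costs at least $f^*$. In that case an infeasible problem has no local solution.

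\subsection{Finite Algebras}
An \emph{algebra} is a set with a collection of basic operations. A \emph{subuniverse} is a subset closed under them, and operations act on powers coordinatewise. A \emph{congruence} is an equivalence relation which is a subuniverse of the square. An algebra is \emph{simple} if it has exactly two congruences. A \emph{term} is a composition of basic operations and projections, and it is \emph{idempotent} if $t(x,\dots,x)=x$. Substituting constants into terms gives the \emph{derived operations}, usually called polynomial operations. An algebra is \emph{functionally complete} if every operation on it is derived. It is \emph{abelian} if $t(u,v)=t(u,v')$ implies $t(u',v)=t(u',v')$ for all terms $t$ and all tuples $u,u',v,v'$. A functionally complete algebra with two or more elements is not abelian.

\begin{fact}[Szendrei~\cite{Sze}]\label{f:sze}
Let a finite simple algebra have surjective basic operations and no nonempty proper subuniverse. Then one of the following holds.
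\begin{enumerate}
\item[(i)] It is quasiprimal, and hence functionally complete.
\item[(ii)] It is affine. Hence it can be identified with a group $\Z_p^s$, $p$ prime, on which every term has the form $\sum_i\rho_i(x_i)+c$ with endomorphisms $\rho_i$.
\item[(iii)] It is term equivalent to a matrix power of a unary permutational algebra. Hence it can be identified with a set $U^s$ so that each coordinate of a term is a permutation of $U$ applied to one coordinate of one argument.
\end{enumerate}
\end{fact}

In a finite simple algebra, we call a two-element image of a unary derived operation a \emph{trace}. A two-element set has two semilattice operations, $\min$ and $\max$.

\begin{fact}[Hobby and McKenzie~{\cite[Chs.~2, 4, 5]{HM}}]\label{f:hm}
A finite simple algebra which is not abelian has a trace on which some derived operation restricts to a semilattice operation.
\end{fact}

\subsection{Linear Equations}
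A \emph{system} is a list of equations $\xi_i+\xi_j+\xi_l=c$ over $\Z_p$, for a fixed prime $p$. We call it \emph{far from solvable} if every assignment violates at least $40\%$ of the equations.

\begin{fact}[\cite{Gri,Sch,Tul,Chan}]\label{f:sos}
There is $\gamma>0$ such that, for all large $m$, there is a far from solvable system of at most $m/\gamma$ equations in $m$ unknowns, with three distinct unknowns in each, and a linear functional $\pE$ on the real functions on $\Z_p^m$ with the following properties. First, $\pE1=1$. Second, $\pE q^2\ge0$ whenever $q$ is a sum of functions of at most $\gamma m$ unknowns each. Third, for each equation, $\pE$ vanishes on the indicator of its violation.
\end{fact}

\begin{fact}[H{\aa}stad~\cite{Has}]\label{f:has}
For every small $\eta>0$, it is NP-hard to distinguish far from solvable systems from systems in which some assignment violates at most a fraction $\eta$ of the equations.
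\end{fact}

\section{Families which Encode Equations}\label{sec:encode}
In this section we define the property which separates the two alternatives.

A \emph{gadget} is a problem of Form~\eqref{eq:problem} with rational weights, right-hand sides and bounds, together with a rational constant and a list of $m$ of its blocks. We allow any total weight, an empty hyper-rectangle, and repetitions in the list. Its \emph{value function} sends $z\in X^m$ to the constant plus the least cost of a feasible point whose listed blocks equal $z$.

\begin{mydef}
An lsc function $u:X^m\to\R\cup\{\infty\}$ is \emph{expressible} if for every continuous $\varphi<u$ some gadget has a value function $h$ with $\varphi<h\le u$. A closed set $R\subset X^m$ is \emph{definable} if $\iota_R$ is expressible.
\end{mydef}

We use Dini's principle: if a continuous function on a compact set is strictly below the supremum of an upward directed family of lsc functions, then it is strictly below one of them.

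\begin{mylem}\label{lem:closure}
Expressible functions include $\cF$. They are closed under sums, positive multiples, addition of constants, substitution of variables, partial minimization, directed suprema, and uniform limits of functions which are finite on the same set. The sets $\{g\ge c\}$ with $g\in\cG$ and $c\in\R$, and the sets $X^m\cap C(a,b)$, including single points, are definable. So are arbitrary intersections and projections of definable sets, and the set of minimizers of an expressible function.
\end{mylem}
\begin{proof}
Dini's principle gives closure under directed suprema. Applied to the functions $u-\eta$, it also gives closure under uniform limits. Sums, rational multiples and constants, substitution and minimization can be carried out on gadgets. These operations are monotone, preserve continuity and commute with directed suprema. Since an lsc function is the directed supremum of the continuous functions strictly below it, they preserve expressibility. Real multiples and translates of a value function are uniform limits of rational ones. Real right-hand sides and bounds are obtained as directed suprema of weaker rational ones. Finally, intersections are directed suprema of sums, projections are partial minimizations, and $\iota_{\arg\min u}=\sup_{W>0}W(u-\min u)$.
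\end{proof}

Let $\cC$ be the set of all operations $t:X^m\to X$, $m\ge1$, which preserve every definable set when applied coordinatewise. These operations need not be continuous. They are closed under composition, and they are idempotent because points are definable. The $m$-ary ones form a closed, hence compact, subset $\cC_m$ of the product space $X^{X^m}$. From now on, subuniverses of powers of $X$ are taken with respect to $\cC$.

\begin{mylem}\label{lem:fg}
A finitely generated subuniverse of a finite power of $X$ is definable, and in particular compact.
\end{mylem}
\begin{proof}
The subuniverse generated by $y^1,\dots,y^m$ is $\{t(y^1,\dots,y^m):t\in\cC_m\}$. This is the image of $\cC_m$ under a finite list of coordinate maps. The set $\cC_m$ is the solution set of a system of definable conditions, each on finitely many coordinates. By compactness, its image is the intersection of the images of the solution sets of the finite subsystems. Now apply Lemma~\ref{lem:closure}.
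\end{proof}

\begin{mydef}\label{def:enc}
The family $\Gamma$ \emph{encodes equations} if there are a finitely generated subuniverse $S$ of a finite power $X^I$, a prime $p$ and a continuous surjection $\chi:S\to\Z_p^s$, $s\ge1$, with the following property. For each $t\in\cC_m$ there are endomorphisms $\rho_i$ of $\Z_p^s$, summing to the identity, such that
\[
\chi\big(t(y^1,\dots,y^m)\big)=\sum_i\rho_i\big(\chi(y^i)\big)\qquad\text{for all }y^1,\dots,y^m\in S.
\]
\end{mydef}

\section{Exactness of the Local Moment Relaxation}\label{sec:exact}
In this section we assume that $\Gamma$ does not encode equations, and we show how to round local solutions.

\subsection{A Symmetric GPO Problem}
Call a finitely supported distribution \emph{generic} if distinct subsets of its support have distinct probabilities. Fix a $\Gamma$-problem, and suppose that we are given the following finitely supported distributions, with all probabilities multiples of $1/M$. For each block $v$ we have a generic distribution $\mu_v$ on points of $X$ within the bounds of $v$. For each $j\in J_0\cup J_1$ we have a distribution $\pi_j$ on $X^r$ with marginals $\mu_{v_{j1}},\dots,\mu_{v_{jr}}$. For $j\in J_1$, it is supported on $\{g_j\ge c_j\}$.

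Let $P_v$ and $P_j$ be the sets of sequences of length $M$ with empirical distributions $\mu_v$ and $\pi_j$. An element $q\in P_j$ has components $q_i\in P_{v_{ji}}$. We define the \emph{lifted problem} as follows. It has a block $y_{v,\tau}$, with the bounds of $v$, for every $v$ and $\tau\in P_v$. For every $j$ and $q\in P_j$, it has a copy of term or constraint $j$ on the blocks $(y_{v_{ji},q_i})_{i\le r}$. Copies of cost terms have weight $\omega_j/|P_j|$. The point $y_{v,\tau}=\tau(1)$ is feasible and has cost $\sum_j\omega_j\int f_j\,d\pi_j$.

The group $G$ of permutations of $\{1,\dots,M\}$ acts transitively on each $P_v$ and $P_j$. It therefore acts on the lifted problem by permuting blocks, and this action commutes with $\cC$. The minimizers form a nonempty, compact, $G$-invariant subuniverse. By Zorn's lemma it contains a minimal such set $S$. By Lemma~\ref{lem:fg}, every orbit in $S$ generates $S$. Hence $S$ is definable, and
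\begin{equation}\label{eq:min}
\text{every nonempty $G$-invariant subuniverse of $S$, closed or not, equals $S$.}
\end{equation}
Fix one orbit $F\subset S$. By idempotence, a subuniverse of $S^m$ which contains $F\times\{z\}$ contains $S\times\{z\}$. In particular, $F^m$ generates $S^m$. We write $\Phi_v$ for the projection of $S$ to the block $(v,\tau)$, which does not depend on $\tau$.

We call a relation $R\subset S^m$ \emph{admissible} if it is a subuniverse, is open in $S^m$, and is invariant under the diagonal action of $G$. Finite intersections and projections of admissible relations are admissible. We call $R$ \emph{full} if $R=S^m$, and \emph{proper} otherwise. The next two lemmas show that every nonempty admissible relation is full.

\subsection{From an Open Relation to a Finite Quotient}
The following proof adapts Rosenberg's treatment of totally reflexive relations~\cite{Ros}. Compactness and finite generation take the place of finiteness.

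\begin{mylem}\label{lem:quot}
If there is a nonempty proper admissible relation, then there is a proper admissible equivalence relation.
\end{mylem}
\begin{proof}
Call a relation of arity at least two \emph{total} if it is invariant under permutations of its arguments and contains every tuple with a repeated entry.

Let $R$ be nonempty, proper and admissible, of least arity $l$. By~\eqref{eq:min}, $l\ge2$. Define the admissible relations
\[
R_m:=\{(y_1,\dots,y_m):\ \exists z\in S^{l-1}\ \forall i\ (y_i,z)\in R\}.
\]
By~\eqref{eq:min}, $R_1$ is full. If $R_{|F|}$ were full, then $\{z:F\times\{z\}\subset R\}$ would be nonempty and admissible of arity $l-1$. It would thus be full, and so would $R$. Hence some $R_m$ is proper, and the first such relation is total.

A total subuniverse of arity $m>|F|$ contains $F^m$ and is full. So there is a largest arity $m$ of a proper total admissible relation. By compactness, the union of a chain of proper open sets is proper. We may therefore take a maximal proper total admissible relation $T$ of arity $m$. For $l\ge m$, define
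\[
T_l:=\{(y_1,\dots,y_l):\ \exists z\in S\ \forall i_1,\dots,i_{m-1}\ (z,y_{i_1},\dots,y_{i_{m-1}})\in T\}.
\]
Taking $z=y_1$ shows that $T\subset T_m$. Suppose that $T_m$ is full. Then $T_{m+1}$ is total and hence full, and by induction every $T_l$ is full. The admissible set $\{z:\{z\}\times F^{m-1}\subset T\}$ is then nonempty, so it equals $S$, and $T$ is full. This is a contradiction, so maximality gives $T_m=T$.

Let $\alpha:=\{(y,y'):\{(y,y')\}\times S^{m-2}\subset T\}$. This relation is open because $S$ is compact, and it is a subuniverse by idempotence. It is also $G$-invariant, reflexive, symmetric and proper. If $(y,y')\in\alpha$ and $(y,y_2,\dots,y_m)\in T$, then $z=y$ shows that $(y',y_2,\dots,y_m)\in T_m=T$. Thus an entry of a tuple of $T$ may be replaced by any $\alpha$-related element. It follows that $\alpha$ is transitive.
\end{proof}

\subsection{Excluding Finite Quotients}
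\begin{mylem}\label{lem:noquot}
There is no proper admissible equivalence relation.
\end{mylem}
\begin{proof}
Such a relation has finitely many classes, so if one exists there is a maximal one, $\alpha$. Let $A$ be the algebra $S/\alpha$ with the operations $\cC$. Let $A^+$ be $A$ with the elements of $G$ added as unary operations. Then $A^+$ is simple and its basic operations are surjective. By~\eqref{eq:min} it has no nonempty proper subuniverse, so Fact~\ref{f:sze} applies.

In case (ii), idempotence shows that the quotient map satisfies Definition~\ref{def:enc}. In case (iii), idempotence shows that the first coordinate of each $t\in\cC$ is the first coordinate of one of its arguments. Composing the first coordinate with a surjection $U\to\Z_2$ then gives a map as in Definition~\ref{def:enc}. Hence $A^+$ is functionally complete. A $G$-invariant subuniverse $T\subset A^m$ which contains the constant tuples is therefore preserved by every operation on $A$. For such $T$,
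\begin{equation}\label{eq:full}
\text{if any two positions differ in some tuple of $T$, then }T=A^m.
\end{equation}

Let $\theta\supset\alpha$ be a maximal proper congruence of $S$, and let $\Theta$ be its orbit under $G$. Then $\bigcap\Theta=\alpha$ by the maximality of $\alpha$. So $A$ embeds in the product of the \emph{factors} $S/\eta$, $\eta\in\Theta$, each isomorphic to the simple algebra $Q:=S/\theta$. Derived operations of a factor lift to $A$ and to $S$.

\smallskip\noindent\textbf{Step 1: traces.} Every term of $A^+$ has the form $t(g_1y_{i_1},\dots,g_my_{i_m})$ with $t\in\cC$ and $g_i\in G$. If $Q$ were abelian, then $A$ would be abelian, and hence so would $A^+$. So Fact~\ref{f:hm} applies to $Q$.

Let $e(Q)$ be a trace. The pairs which are separated by no map $e\circ u$, with $u$ a unary derived operation, form a proper congruence. Thus any two distinct elements are separated by a derived operation whose image is any prescribed trace. In particular, there are derived bijections in both directions between any two traces. Each has a derived inverse, because a permutation of two elements is an involution. It follows that every trace carries a derived semilattice operation, and that every trace is the image of a derived operation $e$ with $e\circ e=e$.

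\smallskip\noindent\textbf{Step 2: traces carry both semilattice operations.} Suppose not. Then each trace carries exactly one, and we order the trace so that this operation is $\min$. Derived bijections between traces preserve the order. Write $z\preceq z'$ if $u(z)\le u(z')$ for every unary derived operation $u$ whose image is a trace. This is a partial order on $Q$ which extends the order of each trace. It is preserved by unary derived operations and is transitive, so it is a subuniverse of $Q^2$. It is also preserved by isomorphisms. The product order on $A$ is therefore a $G$-invariant subuniverse of $A^2$. By~\eqref{eq:full} it has no strictly comparable pair. We now construct one.

Take distinct $y,y'\in A$ for which the set $\Delta$ of factors in which they differ is minimal. Then two elements which agree outside $\Delta$ are either equal or differ in all of $\Delta$. For each factor in $\Delta$ in turn, apply to the pair a derived operation of $A$ which, in that factor, separates the pair and has a trace as its image. The pair still differs exactly on $\Delta$. At the end it forms a trace in each factor in $\Delta$.

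Name the pair so that $y<y'$ in one of these factors, and lift the operation $\min$ of that trace to a derived operation $u$ of $A$. Then $u(y,y)=u(y,y')=u(y',y)$, while $u(y',y')$ differs from this element in all of $\Delta$. In any factor $\eta\in\Delta$, follow $u$ by a derived operation which takes these two values onto $\{y_\eta,y'_\eta\}$. The result is either the semilattice operation in which $y_\eta$ is absorbing, or its negation. The diagonal of the negation would reverse the order of the trace, which is impossible. So $y_\eta<y'_\eta$ for all $\eta\in\Delta$, a contradiction.

\smallskip\noindent\textbf{Step 3: $\theta$ depends on one block.} Let $\{0,1\}=e(Q)$ be a trace, with $e\circ e=e$. By Step~2 and Lemma~\ref{lem:two} in the Appendix, $e$ lifts to a derived operation of $S$ which takes exactly two values $s_0,s_1$. By Step~1, any pair outside $\theta$ is mapped onto $\{s_0,s_1\}$ by a derived operation. Consequently, every congruence of $S$ which omits $(s_0,s_1)$ is contained in $\theta$.

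We use this twice. First, by maximality, every $\eta\in\Theta\setminus\{\theta\}$ contains $(s_0,s_1)$. Second, $s_0$ and $s_1$ differ in some block $(v,\tau)$, and agreement in this block is a congruence. Hence the $\theta$-class of $y\in S$ depends only on $y_{v,\tau}$.

\smallskip\noindent\textbf{Step 4: the stabilizer of $\theta$ fixes every class.} Let $H\subset G$ be the stabilizer of $\theta$, and let $K$ be the kernel of its action on $S/\theta$. By Step~3, $K$ contains the stabilizer of $\tau$. The transpositions in $K$ generate the group of all permutations which preserve each part of some partition of $\{1,\dots,M\}$. Each part is a union of level sets of $\tau$. Since $\mu_v$ is generic, the parts have distinct sizes. Since $K$ is normal in $H$, the group $H$ permutes the parts. It must then preserve each part, and so $H=K$.

\smallskip\noindent\textbf{Step 5: contradiction.} Let $T$ consist of the tuples $(y_\eta)_{\eta\in\Theta}$ in $A^\Theta$ with the following property: for every permutation $\sigma$ of $\Theta$, some $z\in A$ is $\eta$-related to $y_{\sigma(\eta)}$ for all $\eta$. This is a $G$-invariant subuniverse which contains the constant tuples. It contains every tuple formed from the classes of $s_0$ and $s_1$, since only $\theta$ separates them. By~\eqref{eq:full}, $T=A^\Theta$. That is, if we choose one class of each $\eta\in\Theta$, then these classes have a common element.

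Fix a class $D$ of $\theta$. By Step~4, the class $gD$ depends only on $g\theta$. So $\bigcap_{g\in G}gD$ is nonempty. It is $G$-invariant and proper, and it is a subuniverse by idempotence. This contradicts~\eqref{eq:min}.
\end{proof}

\subsection{Rounding}
\begin{mylem}\label{lem:round}
Every point of $\prod_v\Phi_v$ is feasible, and one of these points has cost at most $\sum_j\omega_j\int f_j\,d\pi_j$.
\end{mylem}
\begin{proof}
\textbf{Constraints.} For $j\in J_1$ and $\eta>0$, let $R$ consist of the $(y^1,\dots,y^r)\in S^r$ such that
\[
g_j\big(y^1_{v_{j1},q_1},\dots,y^r_{v_{jr},q_r}\big)>c_j-\eta\qquad\text{for all }q\in P_j.
\]
This relation is open and $G$-invariant, and it contains the constant tuples. Since right-hand sides are arbitrary, it is an increasing union of definable sets, and hence a subuniverse. By Lemmas~\ref{lem:quot} and~\ref{lem:noquot} it is full. Letting $\eta\to0$, we get $g_j\ge c_j$ on $\prod_i\Phi_{v_{ji}}$.

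\smallskip\noindent\textbf{Costs.} Let $V_v$ be the set of continuous functions on $\Phi_v$ whose extension by $+\infty$ is expressible. For $u\in V_v$, the minimizers of $\sum_{\tau}u(y_{v,\tau})$ over $S$ form a $G$-invariant subuniverse. By~\eqref{eq:min}, this sum is constant on $S$. There are two consequences.
\begin{itemize}
\item Omit one $\tau$ from the sum and minimize over $S$ with $y_{v,\tau}$ fixed. This gives $-u$ up to a constant. So $V_v$ is a closed linear space.
\item If $V_v$ contains every continuous function of some $\psi\in V_v$, then $\psi$ takes finitely many values. Indeed, the multiset of values $\psi(y_{v,\tau})$ is then the same for all $y\in S$.
\end{itemize}

We claim that each $f_j$ is a sum of functions of one argument on $\prod_i\Phi_{v_{ji}}$. If not, we may fix all but two arguments so that the resulting polynomial $p(x,x')$ is not such a sum on some $\Phi_v\times\Phi_{v'}$. Fix $(x_0,x_0')$ in this product. Since $p$ is a polynomial, we can write
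\[
p(x,x')-p(x,x_0')-p(x_0,x')+p(x_0,x_0')=\ip{\mathbf a(x)}{\mathbf b(x')}
\]
with continuous maps $\mathbf a,\mathbf b$ into $\R^l$, where $l\ge1$ is least. The left side is expressible on $\Phi_v\times\Phi_{v'}$. The images of $\mathbf a$ and $\mathbf b$ span $\R^l$, so $\mathbf a(x_0)=\mathbf b(x_0')=0$, and the coordinates of $\mathbf a$ and $\mathbf b$ lie in $V_v$ and $V_{v'}$ respectively.

The function $\sigma(z):=\min_{x\in\Phi_v}\ip{\mathbf a(x)}{z}$ is positively homogeneous and not linear. Moreover, $\sigma(\mathbf b(\cdot)+z)\in V_{v'}$ for every $z$. By Lemma~\ref{lem:ridge} in the Appendix, $V_{v'}$ contains every continuous function of $\psi':=\ip{\mathbf b}{\zeta}$ for some $\zeta\ne0$. Thus $\psi'$ takes finitely many values, and it is not constant. Choose two of its level sets. For almost every $z$, the function $\ip z\cdot$ has a unique minimizer on the image under $\mathbf b$ of each of them. Call these minimizers $b_0\neq b_1$. The set $E:=\mathbf b^{-1}\{b_0,b_1\}$ is the set of minimizers of $\ip z{\mathbf b}$ plus a suitable function of $\psi'$, so it is definable.

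Let $\psi:=\ip{\mathbf a}{b_1-b_0}$, which is not constant. Given $c\in\R$, choose $z$ with $\ip z{b_1-b_0}=-c$. Then $V_v$ contains
\[
u_c(x):=\min_{x'\in E}\ip{\mathbf a(x)+z}{\mathbf b(x')}=\ip{\mathbf a(x)+z}{b_0}+\min\{0,\psi(x)-c\}.
\]
So $V_v$ contains every continuous function of $\psi$, and $\psi$ takes finitely many values. Take $c$ strictly between two consecutive values. The minimizers of $\ip{\mathbf a(x)+z}{\mathbf b(x')}-u_c(x)$ on $\Phi_v\times E$ form a definable relation. It relates $x$ to $\mathbf b^{-1}(b_1)$ if $\psi(x)<c$, and to $\mathbf b^{-1}(b_0)$ otherwise. Composing it with its inverse gives a definable equivalence relation on $\Phi_v$ with two open classes. Imposing this relation in all blocks $(v,\tau)$ gives a proper admissible equivalence relation on $S$. This contradicts Lemma~\ref{lem:noquot} and proves the claim.

By the claim, $f(x)=\sum_vu_v(x_v)$ on $\prod_v\Phi_v$, where $u_v$ collects the weighted summands which belong to $v$. If $q$ is uniform on $P_j$, then $q_i$ is uniform on $P_{v_{ji}}$. The lifted cost of $y\in S$ is therefore $\sum_v|P_v|^{-1}\sum_\tau u_v(y_{v,\tau})\ge\sum_v\min u_v$. Since $y$ is a minimizer, this cost is at most $\sum_j\omega_j\int f_j\,d\pi_j$.
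\end{proof}

\begin{mythm}\label{thm:exact}
If $\Gamma$ does not encode equations, then the local moment relaxation is exact for $\Gamma$.
\end{mythm}
\begin{proof}
Take a local solution of cost $\lambda$ and let $\delta>0$. Move every block to its nearest point in a fine finite net of $X$, breaking ties in a fixed way. This gives a finitely supported local solution of the $\delta$-relaxation, of cost less than $\lambda+\delta$. The consistency equations have integer coefficients, so we may take it to be rational. Call it $\nu$.

For each block $v$ and each $z$ in the support of $\nu_v$, let $\nu^{v,z}_J$ be the law of $x_J$ under $\nu_{J\cup\{v\}}$ given $x_v=z$. For $|J|\le r$, these measures have consistent marginals, and the support of $\nu_J^{v,z}$ lies in that of $\nu_J$. Consider
\[
\mu:=\Big(1-\sum_{v,z}\beta_{v,z}\Big)\nu+\sum_{v,z}\beta_{v,z}\,\nu^{v,z}.
\]
Let $D\ne D'$ be subsets of the support of $\nu_v$. Then $\mu_v(D)-\mu_v(D')$ is affine in $\beta$. It is not identically zero, since it equals $\pm1$ when $\mu=\nu^{v,z}$ and $z$ lies in exactly one of the two sets. Hence some small positive rational $\beta$ makes every $\mu_v$ generic and keeps the cost below $\lambda+\delta$. Lemma~\ref{lem:round} now gives $f^*_\delta\le\lambda+\delta$. Let $\delta\to0$.
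\end{proof}

\section{The Branch and Bound Algorithm}\label{sec:alg}
In this section we assume that the local moment relaxation is exact for $\Gamma$. We first bound the order of the SOS subroutine.

\begin{mylem}\label{lem:order}
For $0<\delta<1$ and $k\ge(Cn/\delta)^C$, every $\Gamma$-problem with $n$ blocks satisfies $f^*_\delta-\delta\le B_k\le f^*$.
\end{mylem}
\begin{proof}
After rescaling $\delta$, it suffices to show that $f^*_{C\delta}\le\lambda+C\delta$ for each $\lambda>B_k$. Delete the constraints $g_j\ge c_j$ which hold on the whole cube or repeat another one with a weaker right-hand side. Also lower each $c_j$, if necessary, so that it exceeds the maximum of $g_j$ on the cube by at most $2$. Now each $J$ with $|J|\le r+1$ contains at most $C$ constraint polynomials, with bounded coefficients. Scale them by a constant so that $|g|\le1/4$ on $[-2,2]^{nd}$. By the {\L}ojasiewicz inequality there is $\eta\ge\delta^C/C$ with the following property. Wherever all the constraint polynomials in $J$ exceed $-\eta$, each block of $J$ is within $\delta$ of $X$ and of its bounds, and $g_j\ge c_j-\delta$ for the constraints in $J$.

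Let $K_0=\lceil C/\eta^2\rceil$ and $K=mK_0$, where $m$ is an odd integer chosen below. For each $J$, take the tensor Bernstein basis of degree $K$ in each coordinate of $[-2,2]^{d|J|}$. Let $W$ be the span of all these bases. Each basis element is a square times a product of distinct factors $2\pm x_i$. There are finitely many such products up to renaming, and each is positive on $X^J$. By Putinar's theorem~\cite{Put}, each basis element therefore lies in $M_J^{(k)}$ when $k\ge CK$. Each basis sums to $1$, so $1$ is interior to the cone $W\cap\sum_JM_J^{(k)}$ in $W$. By separation, there is a linear functional $L$ on $W$ which is nonnegative on this cone and has $L(1)=1$ and $L(f)\le\lambda$.

The values of $L$ on the bases form consistent probability distributions $\nu_J$ on the Bernstein grids. If $\beta_K(p)(z)$ denotes the Bernstein coefficient of $p$ at the grid point $z$, then $L(p)=\int\beta_K(p)\,d\nu_J$. For $p$ of bounded degree and coefficients, we have the standard estimate $|\beta_K(p)-p|\le C/K$.

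Let $g$ be a constraint polynomial in $J$, and let $u=1-g$. Then $1-u^m=g\,(1+u+\dots+u^{m-1})$, and the last factor is SOS because $m$ is odd. So $L(u^m)\le1$. The product rule for Bernstein coefficients reads
\[
\beta_K(u^m)(z)=\mathbb E\prod_{i=1}^m\beta_{K_0}(u)(z_i).
\]
Here each coordinate of $z$ corresponds to a binary string of length $K$ with a given number of ones. These strings are shuffled independently and cut into $m$ equal pieces, and $z_i$ is the grid point given by the $i$'th pieces. Since $\mathbb E\|z_i-z\|\le C/\sqrt{K_0}$, Jensen's inequality gives
\[
\beta_K(u^m)(z)\ge\exp\big(m\,(\log u(z)-C/\sqrt{K_0})\big).
\]
This is positive everywhere, and is at least $e^{m\eta/4}$ where $g\le-\eta$. Hence $\nu_J\{g\le-\eta\}\le e^{-m\eta/4}$.

Now move each block to its nearest point in a $\delta$-net of $X$ of size at most $C\delta^{-d}$. We obtain consistent distributions of cost at most $\lambda+C\delta+Ce^{-m\eta/4}$. Their total mass on points which violate the $C\delta$-relaxation is at most $Cn^{r+1}e^{-m\eta/4}$. Consistent distributions on the net form a polytope in $V\le(Cn/\delta)^C$ variables, defined with coefficients $0,\pm1$. By Cramer's rule, the nonzero coordinates of its vertices are at least $1/V!$. Write our point as a convex combination of vertices. For a suitable $m\le(Cn/\delta)^C$, the vertices with any violating mass have total weight at most $\delta/2$. Removing them and renormalizing leaves a local solution of the $C\delta$-relaxation with cost at most $\lambda+C\delta$. Exactness completes the proof.
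\end{proof}

The algorithm below is the ideal bisection algorithm of~\cite{MP}, with a small relaxation after each step.

\medskip\noindent\textbf{Algorithm $E$:}

\texttt{input:} a feasible $\Gamma$-problem and $0<\epsilon<1$.

\texttt{Initialize:} $l\leftarrow nd\lceil\log_2(4/\epsilon)\rceil$;\quad $\delta\leftarrow\epsilon/(4l)$;\quad $k\leftarrow\lceil(Cn/\delta)^C\rceil$.

\texttt{Repeat} $l$ times, taking the $nd$ coordinates in cyclic order:
\begin{enumerate}
\item Bisect the hyper-rectangle in the current coordinate.
\item Compute $B_k$ for both halves and keep a half with the smaller value.
\item Replace the problem on this half by its $\delta$-relaxation.
\end{enumerate}

\texttt{Return} the center of the hyper-rectangle.

\begin{mylem}\label{lem:alg}
Algorithm $E$ returns an $\epsilon$-solution. If $\Gamma$ and the $h_i$ have rational coefficients, then for rational inputs an $\epsilon$-solution can be computed in time polynomial in the input length and $1/\epsilon$.
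\end{mylem}
\begin{proof}
Let $\phi$ be the optimal value before an iteration. One half has value $\phi$, so the retained half has $B_k\le\phi$. By Lemma~\ref{lem:order}, its $\delta$-relaxation has value at most $\phi+\delta$. The last problem therefore has a feasible point $y$ with $f(y)\le f^*+l\delta$, and $y$ is feasible for the $l\delta$-relaxation of the input. Each edge of the last hyper-rectangle has length at most $\epsilon/2+2l\delta=\epsilon$.

For the second claim, replace $B_k$ by a linear program. With $\eta$ as in the preceding proof, take a rational grid of mesh about $\eta/C$ in $[-1,1]^d$. Minimize the cost over consistent distributions on those grid points at which the scaled constraint polynomials exceed $-\eta$. Rounding a minimizer to the grid shows that the value $\Lambda$ is at most $f^*+C\delta$. Moving grid points to $X$ and using exactness gives $\Lambda\ge f^*_{C\delta}-C\delta$. After rescaling $\delta$, the same argument applies.
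\end{proof}

\section{Complexity of Branch and Bound}\label{sec:main}
In this section we show that branching cannot help when $\Gamma$ encodes equations, and we then state the dichotomy.

\subsection{From Equations to GPO Problems}
Let $S\subset X^I$ and $\chi:S\to\Z_p^s$ be as in Definition~\ref{def:enc}, and regard $\Z_p$ as a direct summand of $\Z_p^s$. Choose representatives $s_e\in\chi^{-1}(e)$, and disjoint open sets $O_e\supset\chi^{-1}(e)$ in $X^I$. For $c\in\Z_p$, let
\[
Z_c:=\{(y^1,y^2,y^3)\in S^3:\ \chi(y^1)+\chi(y^2)+\chi(y^3)=c\}.
\]
This is a compact subuniverse. Choose a continuous $\varphi_c:(X^I)^3\to[-0.1,1]$ which equals $-0.1$ on $Z_c$, and equals $1$ outside the union of the sets $O_{e_1}\times O_{e_2}\times O_{e_3}$ with $e_1+e_2+e_3=c$.

Suppose that we have gadgets with value functions $H_c>\varphi_c$. By Dini's principle, this inequality also holds for their $\delta$-relaxations, for some $\delta>0$. Let $W\ge1$ be an integer bound on their total weights. Given a system, introduce $|I|$ blocks for each unknown and one copy of the appropriate gadget for each equation. Divide all weights by $W$ times the number of equations. This gives a $\Gamma$-problem and a rational $\lambda$ such that $W(f-\lambda)$ is the average cost of the copies, constants included.

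Given a point of this problem, assign to each unknown the $\Z_p$-component of $e$ if its blocks lie in $O_e$, and $0$ if they lie in no $O_e$. In the $\delta$-relaxation, each violated equation costs more than $1$, and each other equation costs more than $-0.1$. Hence
\begin{equation}\label{eq:sound}
f^*_\delta\ge\lambda+0.3/W\qquad\text{if the system is far from solvable.}
\end{equation}

\subsection{The Lower Bound}
A \emph{branch and bound tree} is a finite binary tree in which each internal node splits its hyper-rectangle at some value of some coordinate. The rule for choosing the splits is arbitrary. The walk toward the smaller subtree used below is standard in proof complexity~\cite{BW}.

\begin{mylem}\label{lem:lower}
Suppose that $\Gamma$ encodes equations. Then there are $\epsilon_0,c_0>0$, and $\Gamma$-problems with arbitrarily many blocks $n$, each with a number $\lambda$, such that $f^*_{\epsilon_0}\ge\lambda+\epsilon_0$ and the following holds. Let a branch and bound tree have $N$ leaves, each with a certificate of width $\kappa$, either of infeasibility or for a number larger than $\lambda$. Then $\kappa+\log_2N\ge c_0n$.
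\end{mylem}
\begin{proof}
Let $R_c$ be the subuniverse generated by the triples of representatives in $Z_c$. It is definable and contained in $Z_c$, so we may take $\varphi_c<H_c\le\iota_{R_c}$. Apply the construction to the system of Fact~\ref{f:sos}, adding unused blocks if needed so that $m\le n\le Cm$. Eq.~\eqref{eq:sound} gives the first claim.

For $\xi\in\Z_p^m$, define a point $x(\xi)$ as follows. The blocks of unknown $i$ equal $s_{\xi_i}$. The other blocks of a gadget take fixed optimal values if its equation is satisfied, and fixed values within their bounds otherwise. Any two representatives extend to a triple in $R_c$, so this respects all bounds and all repetitions among listed blocks. Each block of $x(\xi)$, and each constraint polynomial evaluated at $x(\xi)$, depends on at most three unknowns. When an equation is satisfied, the constraints of its gadget hold and its cost is at most $0$.

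Suppose that $9(\kappa+\log_2N)\le\gamma m$. We walk down the tree, keeping a $\{0,1\}$-valued function $D$ with $\pE D>0$, initially $D=1$. At each node, let $Y(\xi)$ indicate that the split sends $x(\xi)$ to the child with fewer leaves, with ties resolved in a fixed way. If $\pE(DY)>0$, move to that child and replace $D$ by $DY$. Otherwise move to the other child. The final $D$ depends on at most $3\log_2N$ unknowns.

A nonnegative function of at most $\gamma m$ unknowns is a square, so $\pE$ is nonnegative on it. For the final $D$, it follows that $\pE(DY)=0$ whenever $Y$ indicates that an equation is violated, or that $x(\xi)$ is sent against the walk at one of its nodes. Let $g=g^+-g^-$ be a constraint polynomial of the leaf, evaluated at $x(\xi)$. Then $(Dg^-)^2$ is at most a constant times a sum of such functions $DY$, with each $Y$ depending on the same three unknowns. Hence $\pE(Dg^-)^2=0$.

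Now let $q^2G$ be a summand of a certificate of width $\kappa$, evaluated at $x(\xi)$. It is a sum of functions of at most $9\kappa$ unknowns each. By the Cauchy--Schwarz inequality, $\pE(Dq^2G)$ is unchanged if we replace the factors $g$ of $G$ by $g^+$, one at a time. The resulting function is a square, so $\pE(Dq^2G)\ge0$. On the other hand, $\pE D>0$. Also $\pE\big(D(f-\lambda)\big)\le0$, since each gadget costs at most a constant times the indicator of its violation. So the leaf has neither kind of certificate.
\end{proof}

\subsection{The Dichotomy}
\begin{mythm}\label{thm:main}
Let $X$ be a nonempty compact basic semialgebraic set, described as in Sec.~3, and let $\Gamma$ be a finite family of cost and constraint polynomials. For $\Gamma$-problems, with arbitrary right-hand sides and variable bounds, exactly one of the following holds.
\begin{enumerate}
\item[(A)] The local moment relaxation is exact, and $f_\delta^*-\delta\le B_k\le f^*$ for $0<\delta<1$ and $k\ge(Cn/\delta)^C$. For every feasible problem, Algorithm $E$ returns an $\epsilon$-solution after solving $2nd\lceil\log_2(4/\epsilon)\rceil$ SDPs, of size polynomial in $n$, $1/\epsilon$ and the number of constraints.
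\item[(B)] There are $\epsilon_0,c_0>0$, and problems with arbitrarily large $n$ and $f^*_{\epsilon_0}\ge\lambda+\epsilon_0$, for which every branch and bound tree which proves $f^*>\lambda$ with $N$ leaves and certificates of width $\kappa$ has $\kappa+\log_2N\ge c_0n$.
\end{enumerate}
Case (B) holds if and only if $\Gamma$ encodes equations.
\end{mythm}
\begin{proof}
If $\Gamma$ does not encode equations, then (A) follows from Theorem~\ref{thm:exact} and Lemmas~\ref{lem:order} and~\ref{lem:alg}. If it does, then (B) is Lemma~\ref{lem:lower}. The two cases are incompatible, because (A) with $\delta<\epsilon_0$ proves $f^*>\lambda$ with $N=1$ and $\kappa=r+1$.
\end{proof}

Theorem~\ref{thm:main} uses no complexity assumption. By Lemma~\ref{lem:order}, exactness alone implies (A). So (B) holds precisely when some single problem has a local solution of cost less than $f^*$. Case (B) does not assert NP-hardness, since linear equations can be solved by elimination. With linear costs, however, NP-hardness follows.

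\begin{mycor}\label{cor:np}
Suppose that $\Gamma$ and the $h_i$ have rational coefficients, and that $\cF$ contains the $d$ coordinate functions of a block. In case (A), $\epsilon$-solutions can be computed in time polynomial in the input length and $1/\epsilon$. In case (B), there is $\epsilon_0>0$ such that it is NP-hard to distinguish $f^*\le\lambda$ from $f^*_{\epsilon_0}\ge\lambda+\epsilon_0$.
\end{mycor}
\begin{proof}
Case (A) is Lemma~\ref{lem:alg}. In case (B), choose a linear function $\ell$ with positive coefficients which has a unique minimizer on $S$. Take this minimizer as the representative $s_{e_0}$ of its class. Let $R'_c$ be generated by the quadruples $(s_{e_1},\dots,s_{e_4})$ with $\sum e_i=c+e_0$. Every tuple of $R_c'$ satisfies this equation under $\chi$. For $\beta>0$, the function
\[
u_c(y):=\min\big\{\beta\,(\ell(z)-\ell(s_{e_0})):\ (y,z)\in R_c'\big\}
\]
is expressible and nonnegative. For large $\beta$ it is at least $2$ outside $Z_c$, because there $\chi(z)\ne e_0$. So we may take $\varphi_c<H_c\le u_c$. On triples of representatives, $u_c$ is finite, and it vanishes on those in $Z_c$. Hence, for small $\eta$, an assignment which violates at most a fraction $\eta$ of the equations gives $f^*\le\lambda+0.1/W$. Now apply Eq.~\eqref{eq:sound} and Fact~\ref{f:has}.
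\end{proof}

\section{Examples}\label{sec:ex}
When $\cF=\emptyset$, definable sets are intersections of projections of feasible sets. An operation which preserves the constraints and the bounds then belongs to $\cC$. Definition~\ref{def:enc} cannot hold if $\cC$ contains a majority operation, or a symmetric operation of every prime arity.

\noindent\textbf{A nonconvex family in case (A)} Let $X=[-1,1]$ and $\cF=\emptyset$. Let $\cG$ consist of univariate polynomials, and of bivariate polynomials which are nondecreasing on $X^2$ after possibly changing the signs of the variables. The median of three points preserves all constraints, so (A) holds. Feasible sets can have $2^n$ components.

\noindent\textbf{A mixed-integer family in case (A)} Let $X=\{0,1\}\times[-1,1]$, with blocks $(u,x)$, and let $\cF=\emptyset$. Let $\cG$ consist of the Horn polynomial $-u_1u_2(1-u_3)$ and of polynomials $u_1\,q(x_1,\dots,x_r)$ with $q$ concave. Taking the minimum of the $u$'s and the mean of the $x$'s preserves all constraints, so (A) holds.

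\noindent\textbf{A family in case (B)} Let $X$ be the unit circle and $\cG=\{-\ip{x_1}{x_2}\}$. No four unit vectors have all their inner products at most $-1/2$. However, placing any three blocks at the vertices of a uniformly random equilateral triangle, in random order, gives a local solution. This one problem shows that (B) holds.

\section{Conclusion}
For each fixed family of polynomial costs and constraints, with adjustable right-hand sides and bounds, we have shown that there are only two possibilities. Either SOS relaxations of polynomial size extract approximate solutions by bisection without backtracking, or relaxations of sublinear order need exponentially many hyper-rectangles in the worst case. For rational families with linear costs, and assuming $\mathrm P\ne\mathrm{NP}$, bisection succeeds on every family whose values can be approximated in polynomial time to every fixed accuracy. Two questions remain open. The first is whether the dichotomy persists when right-hand sides are fixed. The second is which families without linear costs in case (B) can be solved by other methods.

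\appendix
\section*{Appendix}
The first lemma extends the pseudo-meet argument of~\cite{HM} from finite to compact algebras. We use two standard facts about a compact Hausdorff semigroup $P$ in which right multiplications are continuous~\cite[Ch.~2]{HS}. It contains an element $u$ with $uu=u$. It also has a closed minimal left ideal $L$, and $L=Pu$ for every $u\in L$.

\begin{mylem}\label{lem:two}
Let $S$ be a finitely generated subuniverse of a finite power of $X$, and let $\chi:S\to Q$ be a continuous homomorphism onto a finite algebra. Let $e=e\circ e$ be a derived operation of $Q$ with image $\{0,1\}$. Suppose that both $\min$ and $\max$ on $\{0,1\}$ are restrictions of derived operations. Then $S$ has a derived operation $u$ with $\chi u=e\chi$ which takes exactly two values.
\end{mylem}
\begin{proof}
Let $y^1,\dots,y^m$ generate $S$. The unary derived operations are the maps $t(\cdot,y^1,\dots,y^m)$ with $t\in\cC_{m+1}$. They form a compact set under pointwise convergence, and the same is true of the binary ones. Let $P$ be the set of unary derived operations $u$ with $\chi u=e\chi$. It is a nonempty compact semigroup under composition, with continuous right multiplications. Let $L$ be a closed minimal left ideal of $P$, and fix $u_0\in L$. Put $S_i:=(e\chi)^{-1}(i)$.

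Let $P'$ be the set of binary derived operations $w$ such that
\[
\chi w(x,y)=\min\{e\chi(x),e\chi(y)\}\quad\text{for all }x,y,\qquad w(\cdot,y)\in L\quad\text{for all }y\in S_1.
\]
This set is compact. It is nonempty, because if $w$ satisfies the first condition, then $w(u_0(x),y)$ satisfies both. It is a semigroup, with continuous right multiplications, under $(w*w')(x,y):=w(w'(x,y),y)$. Choose $w$ with $w*w=w$.

For $y\in S_1$, the map $w_y:=w(\cdot,y)$ lies in $L$ and satisfies $w_yw_y=w_y$. Since $u_0\in L=Pw_y$, we get $u_0w_y=u_0$. Fix $x\in S_1$, and let $u_1(y):=u_0(w(x,y))$. Then $u_1\in P$, and $u_1$ has the constant value $u_0(x)$ on $S_1$. Using $\max$, we obtain in the same way $u_2\in P$ which is constant on $S_0$. Since $u_1(S_0)\subset S_0$, the map $u=u_2u_1$ is as required.
\end{proof}

\begin{mylem}\label{lem:ridge}
Let $\sigma:\R^l\to\R$ be continuous, positively homogeneous of degree one, and not linear. Then there is $\zeta\ne0$ such that, on every compact set $Z$, every continuous function of $\ip\cdot\zeta$ is a uniform limit of linear combinations of translates of $\sigma$.
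\end{mylem}
\begin{proof}
The tempered distribution $\sigma$ is not a polynomial, so the support of its Fourier transform $\hat\sigma$ contains some $\zeta\ne0$. By homogeneity, it contains the ray through $\zeta$. Let $\mu$ be a signed measure on $Z$ which annihilates all translates of $\sigma$, and let $\Psi(z):=\int e^{i\ip yz}\,d\mu(y)$. Taking Fourier transforms gives $\Psi\hat\sigma=0$, so $\Psi$ vanishes on the ray. By analyticity it vanishes on the whole line through $\zeta$. Thus the image of $\mu$ under $\ip\cdot\zeta$ is zero. The claim follows from the Hahn--Banach theorem.
\end{proof}

\end{document}
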